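# Discovering Clusters without Their Centroids via Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Song and Zhang proposed using same-cluster queries on an arbitrary hidden clustering, with an unknown number $K$ of clusters, to find a set of clusters to which all others are $\epsilon$-reducible, together with their centroids. We ask whether the set can be found without the centroids. We first show that the centroids need $\Omega(n)$ queries, already for two clusters on the line, which contradicts the bounds stated in that work. Even testing whether a given set is reducing needs $\Omega(n)$ queries. Nevertheless, a reducing set can always be *found*, and its query complexity is $\Theta(K^2+\epsilon^{-1}K\log K)$. If the omitted clusters must be negligible in total, the complexity is $\Theta(K^2/\epsilon)$.

## 1 Introduction

An expert who cannot describe a clustering can often tell whether two items belong together. Ashtiani et al. [3] formalized this as a *same-cluster oracle* and used it to solve $K$-means under a margin condition. Later algorithms [1, 6, 8] give $(1+\epsilon)$-approximations without a margin, provided that $K$ is known and the oracle describes an optimal $K$-means solution.

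Li, Song and Zhang [11] dropped both provisos. They seek a set of clusters whose centroids cover every other cluster cheaply, along with approximations of those centroids. When all $K$ clusters matter, their stated bound is $\tilde O(\epsilon^{-4}K^3)$ queries. Two issues remain.

1. Their analysis borrows from [1] a lower bound on the probability of sampling each point of a cluster. That bound was proved for optimal $K$-means clusters and fails for arbitrary ones. We show that no other analysis or algorithm can give the stated guarantee.
2. Reducibility is defined through the true centroids and the true costs. If these cannot be learned, it is unclear whether the important clusters can be identified at all with a number of queries independent of the data size.

We answer the second question affirmatively and determine the number of queries up to a constant factor.

**Problem Setup.** The algorithm sees a multiset $X$ of $n$ points in $\mathbb R^d$. A hidden, arbitrary partition divides it into clusters $X_1,\dots,X_K$ with centroids $\mu_1,\dots,\mu_K$. A query reveals whether two points lie in the same cluster. Unlike [11], we use $K$ for the total number of clusters.

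**Definition 1 (costs).** Let $d(x,C)$ be the distance from $x$ to the nearest point of $C$, and let $\Phi(Y,C)=\sum_{x\in Y}d(x,C)^2$. For a nonempty $I\subseteq[K]$ and centers $c=(c_i)_{i\in I}$, put
$$X_I=\bigcup_{i\in I}X_i,\qquad F_I(c)=\sum_{i\in I}\Phi(X_i,c_i).$$
The minimum of $F_I$ is attained at $\mu_I=(\mu_i)_{i\in I}$ and is denoted by $\Delta_I$.

**Definition 2 (reducing sets).** Following [11], a nonempty $I$ is *$\epsilon$-reducing* if
$$\Phi(X_\ell,\mu_I)\le\epsilon\,F_I(\mu_I)\qquad\text{for every }\ell\notin I.$$
It is *collectively $\epsilon$-reducing* if $\Phi(X\setminus X_I,\mu_I)\le\epsilon F_I(\mu_I)$. Either property holds *robustly* if it stays true when $\mu_I$ is replaced on both sides by any centers $c$.

To *find* $I$ is to return exactly one point from each cluster in $I$. Throughout, $0<\epsilon<1$. In lower bounds, an algorithm *succeeds with $q$ queries* if, on every instance, with probability at least $2/3$ it stops within $q$ queries and is correct.

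**Our Contributions.** We prove the following bounds. All the lower bounds hold on the real line.

| Task | Queries | Theorems |
|---|---|---|
| Approximate the centroids of an $\epsilon$-reducing set | $\Omega(n)$ | 3 |
| Test whether a given set is $\epsilon$-reducing | $\Omega(n)$ | 3 |
| Find an $\epsilon$-reducing set | $\Theta(K^2+\epsilon^{-1}K\log K)$ | 8, 11 |
| Find a collectively $\epsilon$-reducing set | $\Theta(K^2/\epsilon)$ | 9, 11 |

One polynomial-time algorithm gives both upper bounds. It does not know $K$, and its output is robustly reducing, so the guarantee applies to whichever centers are chosen afterwards. Checking that $K$ points lie in different clusters already takes order $K^2$ queries. Thus accuracy $\epsilon=(\log K)/K$ comes at no extra asymptotic cost.

The additive form of the bound comes from comparing each sample with the known clusters nearest first. This order is used in the experiments of [11, Heuristic 1], without analysis. We prove that it is effective for every clustering when the representatives are updated by a suitable random rule.

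**Related Work.** Exact recovery with few queries is possible under margin assumptions [3, 4]. For arbitrary partitions it takes a number of queries at least linear in $n$; see [5, 13]. Rare category detection [9] also seeks an example of each class, but under smoothness assumptions.

Sensitivity sampling [10, 7] gives a natural route to our problem when $K$ is known. It uses about $K/\epsilon$ samples to hit a cluster that carries an $\epsilon$ share of the cost. Comparing each sample with all known clusters then costs about $K^2/\epsilon$ queries. Apart from [11], we know of no work on reducing sets of arbitrary clusterings.

Our samples come from $k$-means++ seeding [2], which was first combined with the oracle in [1]. Its continuous-time form is due to Makarychev, Reddy and Shan [12]. The function $g_t$ below plays the role of the radius of Mettu and Plaxton [14]. Our lower bound uses the principle, familiar from [13], that a point needs many queries before much is known about its label.

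## 2 Preliminaries

A *$D^2$-sample* with respect to $C$ equals $x$ with probability $d(x,C)^2/\Phi(X,C)$. It is uniform on $X$ if $C=\emptyset$.

**Definition 3 (timed seeding).** At time $0$, draw a uniform point. When the set drawn so far is $C$, wait an independent exponential time of rate $\Phi(X,C)$ and draw a $D^2$-sample with respect to $C$. If $\Phi(X,C)=0$, there are no further draws. Let $C(s)$ be the set drawn by time $s$.

A *stopping rule* decides after each draw whether to stop, using the points drawn so far and fresh coins. We write $\tau$ for the time at which it stops, with $\tau=\infty$ if it never does. For $t>0$ and $x\in X$, define $g_{t,\tau}(x)\ge0$ by
$$t\,g_{t,\tau}(x)^2=\Pr\{x\text{ is drawn at a time }\le\min(t,\tau)\}.$$
We write $g_t$ for the rule that never stops. The analysis rests on the following two facts, proved in Appendix A.

**Lemma 1.** For every stopping rule,
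$$t\,g_{t,\tau}(x)^2=\frac1n+\mathbb E\int_0^{\min(t,\tau)}d(x,C(s))^2\,ds. \tag{1}$$
The function $g_{t,\tau}$ is $1$-Lipschitz on $X$, and $g_t(x)$ is nonincreasing in $t$.

**Lemma 2.** For any point $z$, let $B_z=\{x\in X:\|x-z\|\le g_t(x)/4\}$. Then $\sum_{x\in B_z}t\,g_t(x)^2\le2$.

## 3 Hardness of Recovery

The obstacle to recovery is that one point, hidden in a crowd, can change the centroid and the cost of a distant cluster. The proof is in Appendix B.

**Theorem 3.** On instances with $n>K$ points on the line and $K$ clusters, each of the following tasks needs at least $(n-K)/6$ queries.

(a) For $K\ge2$: output centers $(\tilde\mu_i)_{i\in I}$ for some $\epsilon$-reducing $I$, with $\Phi(X_i,\tilde\mu_i)\le(1+\epsilon)\Phi(X_i,\mu_i)$ for all $i\in I$.

(b) For $K\ge3$: decide whether a set of clusters, given by representatives, is $\epsilon$-reducing.

(c) For $K\ge3$: find an $\epsilon$-reducing set whose size is less than $K/2$ times the minimum.

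*Remark 1.* The main theorems of [11] assert that task (a) takes $O(\epsilon^{-4})$ queries when $K=2$, so they do not hold as stated. The step that fails is the inequality $\Phi(\{x\},C)/\Phi(X_j,C)\ge\epsilon/(64|X_j|)$ for all $x\in X_j$. In an arbitrary clustering, $x$ may lie on a center in $C$. The results of [1] are not affected.

## 4 Discovery Algorithm

*Algorithm.* We keep one representative $z_i$ for each of the $L$ clusters discovered so far. Each round runs $k$-means++ seeding from scratch. The draws ignore the representatives, which serve only to order the queries.

Let $I$ be the set of discovered clusters. We shall see that a round lasting until time about $1/\Delta_I$ hits any given important cluster with probability $\Omega(\epsilon)$. There are two difficulties in using this.

1. The value $\Delta_I$ cannot be estimated, so we do not know how long a round should last.
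2. A round may need to draw about $L$ points, and we can afford only $O(L)$ queries for all of them. A single badly placed representative can make a sample from its cluster cost $L$ queries.

One rule handles both. If a sample takes $q$ queries to classify, then with probability $q/(32L)$ it replaces the representative of its cluster and the round ends. A round therefore costs $O(L)$ queries on average. A round that ends too early has usually discovered a cluster or repaired a badly placed representative.

**Algorithm 1.** $\mathrm{Classify}(x)$

```
for q = 1 to L:
    let z_j be the q-th nearest representative to x (ties by index)
    if Oracle(x, z_j): return (j, q)
return (L+1, L)
```

**Algorithm 2.** Discovery, with a nondecreasing round limit $R(\cdot)$

```
z_1 ← any point of X;  L ← 1;  r ← 0
while r < R(L):
    r ← r+1;  C ← ∅
    repeat
        x ← a D²-sample with respect to C
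        (j, q) ← Classify(x)
        if j = L+1:                L ← L+1;  z_L ← x;  end the round
        with probability q/(32L):  z_j ← x;  end the round
        C ← C ∪ {x}
    until Φ(X, C) = 0
return z_1, ..., z_L
```

*Analysis.* The proofs are in Appendix C, and the constants are not optimized. Fix a failure probability $\delta\in(0,1)$ and put $\lambda=\ln(3/\delta)$ and $\theta=2^{-11}$. For the analysis, let the rounds continue forever, and let $L_r$ be the value of $L$ after round $r$.

Say that $Y\subseteq X\setminus X_I$ *violates* $I$ if $\Phi(Y,c)>\epsilon F_I(c)$ for some centers $c$. Dropping centers cannot decrease the left side or increase the right side. Hence

$$\text{a set that violates } I \text{ also violates every nonempty subset of } I. \tag{2}$$

There are finitely many pairs $(I,Y)$. We can therefore fix $\eta>0$ such that, whenever $Y$ violates $I$, some $c$ satisfies
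$$\Phi(Y,c)\ge\epsilon\,(F_I(c)+\eta). \tag{3}$$

Attach the clock of Definition 3 to each round, so that the round is a stopping rule $\tau$. A round that exits because $\Phi(X,C)=0$ has $\tau=\infty$. If round $r$ starts with discovered set $I$, define
$$t_r=\frac{\theta}{\Delta_I+\eta},\qquad \pi_r=\Pr\{\tau>t_r\},\qquad \gamma_r=\frac\theta4\max(\pi_r-4\theta,0).$$
Probabilities for a single round are conditional on all earlier rounds. Since $I$ only grows, $t_r$ is nonincreasing.

The first lemma shows that a round which is likely to last is also likely to discover.

**Lemma 4.** If $Y$ violates the discovered set at the start of round $r$, then the round draws a point of $Y$ with probability at least $\epsilon\gamma_r$.

Call $x\in X_j$ *good* in round $r$ if $\|x-\mu_j\|\le g_{t_r}(x)/9$, and *bad* otherwise. By Lemma 1, a good point stays good in later rounds. The round is *long* if $\tau>t_r$. Otherwise it is

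- *discovering*, if its last sample lies in a new cluster;
- *repairing*, if its last sample is good and replaces a bad representative;
- *wasted*, in all other cases.

**Lemma 5.** A round is wasted with probability at most $1/16+81\theta$.

Each round creates at most one bad representative, so only about half of the rounds can be repairing. This forces many rounds to be long. Put $\Gamma_r=\gamma_1+\dots+\gamma_r$.

**Lemma 6.** With probability at least $1-\delta/3$, we have $\Gamma_r\ge2^{-17}r$ for every $r$ with $r\ge8(L_r+\lambda)$.

**Lemma 7.** With probability at least $1-\delta/3$, for every $r$, the first $r$ rounds make at most $64L_r(r+\lambda)$ queries.

These lemmas give the main result.

**Theorem 8.** Run Algorithm 2 with $R(L)=8L+2^{17}\epsilon^{-1}\ln(3(L+1)/\delta)$. With probability at least $1-\delta$, it finds a robustly $\epsilon$-reducing set using
$$O\!\left(L^2+\frac L\epsilon\log\frac{2L}\delta\right)$$
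queries, where $L\le K$ is the number of clusters returned.

*Remark 2.* Every sample costs at least one query and $O(nd+L\log L)$ time. The proof uses only the triangle inequality and the fact that $\mu_I$ minimizes $F_I$. It therefore works in any metric space in which each cluster has an optimal center. The returned set may be much larger than the smallest reducing set, which is unavoidable by Theorem 3(c).

## 5 Collective Reducibility

Many omitted clusters, each negligible, may be expensive together. A larger round limit prevents this. The proof is also in Appendix C.

**Theorem 9.** Run Algorithm 2 with $R(L)=2^{19}\epsilon^{-1}(L+\lambda)$. With probability at least $1-\delta$, it finds a set that is robustly and collectively $\epsilon$-reducing, using $O(\epsilon^{-1}L(L+\log(1/\delta)))$ queries.

In particular, the returned set satisfies $\Phi(X,c)\le(1+\epsilon)F_I(c)$ for all $c$ simultaneously.

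## 6 Lower Bounds

We place a crowd at the origin and groups of points at the *sites* $2,4,\dots,2^m$. The clusters of any one site might also have members hidden in the crowd. This would pull their centroids away and make the rare clusters of that site important. An algorithm cannot detect which site is affected, so it must search them all.

Let $h\ge2$ be even with $2h+1\le K$. Let $m=\lfloor(K-1)/(2h)\rfloor$, so that $K\le4hm$, and let $0<p\le1/(4h)$. In the *base instance*, $N$ points at the origin form one cluster. Site $j\in[m]$ holds $M$ points at $2^j$ and has $2h$ labels of its own. Its points choose labels independently. Each of $h$ *rare* labels has probability $p$, and each other label has probability $1/h-p$. Points with the same label form a cluster.

Write $H_u$ for the $u$-th harmonic number, with $H_0=0$. The next lemma bounds the progress that queries can make in collecting rare labels. The proofs are in Appendix D.

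**Lemma 10.** Suppose an algorithm makes at most $q$ queries on the base instance and returns at most $K$ points. Let $u_j$ count the rare labels of site $j$ that are missing from its output. Then
$$\mathbb E\sum_{j=1}^m(H_h-H_{u_j})\le\frac{9pq}h+2pK.$$

**Theorem 11.** Let $K\ge5$. Suppose an algorithm, which may know $K$, succeeds with $q$ queries on all instances on the line with at most $K$ clusters. If it finds an $\epsilon$-reducing set, then $q=\Omega(K^2+\epsilon^{-1}K\log K)$. If it finds a collectively $\epsilon$-reducing set, then $q=\Omega(K^2/\epsilon)$.

*Remark 3.* The term $K^2$ comes from the requirement that no cluster be represented twice. We leave open whether it can be lowered if a small fraction of repetitions is allowed.

## A Supplementary Preliminaries

We use Ville's inequality: a nonnegative supermartingale with initial value at most $1$ ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$. The following consequence is standard.

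**Lemma 12.** Let $\xi_1,\xi_2,\dots$ be adapted indicators with conditional means $p_1,p_2,\dots$. Each of the following holds for all $r$ simultaneously with probability at least $1-e^{-\lambda}$:
$$\text{(a)}\ \ \sum_{k\le r}\xi_k\le2\sum_{k\le r}p_k+\lambda,\qquad\text{(b)}\ \ \sum_{k\le r}p_k\le2\sum_{k\le r}\xi_k+2\lambda.$$

*Proof.* An indicator $\xi$ of mean $p$ satisfies $\mathbb Ee^{\xi}\le e^{2p}$ and $\mathbb Ee^{-\xi}\le e^{-p/2}$. Apply Ville's inequality to $\exp\sum(\xi_k-2p_k)$ and $\exp\sum(p_k/2-\xi_k)$. ∎

### A.1 Proof of Lemma 1

A point is drawn at most once, and it is drawn first with probability $1/n$. Condition on the history up to a draw at a time $T\le t$ after which the rule continues. Let $C$ be the set drawn and $W$ the next waiting time. The next draw equals $x$ and occurs by time $t$ with probability
$$\frac{d(x,C)^2}{\Phi(X,C)}\Pr\{W\le t-T\}=d(x,C)^2\,\mathbb E\min(W,t-T).$$
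If $\Phi(X,C)=0$, both this probability and the right side are zero. Summing over draws gives (1).

Each function $x\mapsto d(x,C(s))$ is $1$-Lipschitz. The measure $t^{-1}\mathbf 1\{s<\min(t,\tau)\}\,ds\,d\Pr$ has mass at most $1$. By Minkowski's inequality, the $L^2$ norm $v(x)$ of $d(x,C(s))$ under this measure is $1$-Lipschitz in $x$. Hence so is $g_{t,\tau}=\sqrt{1/(nt)+v^2}$.

Finally, $d(x,C(s))$ is nonincreasing in $s$. Both $1/(nt)$ and the average of $d(x,C(s))^2$ over $[0,t]$ are therefore nonincreasing in $t$. ∎

### A.2 Proof of Lemma 2

For $x,y\in B_z$, the Lipschitz property gives
$$\|x-y\|\le\frac{g_t(x)+g_t(y)}4\le\frac{2g_t(x)+\|x-y\|}4,$$
so $\|x-y\|\le\frac23g_t(x)$. Let $\sigma$ stop at the first draw from $B_z$. From time $\sigma$ on, every $x\in B_z$ has $d(x,C(s))\le\frac23g_t(x)$. By (1),
$$t\,g_t(x)^2\le t\,g_{t,\sigma}(x)^2+\tfrac49\,t\,g_t(x)^2.$$
At most one point of $B_z$ is drawn by time $\sigma$, so $\sum_{x\in B_z}t\,g_{t,\sigma}(x)^2\le1$. Summing gives $\sum_{x\in B_z}t\,g_t(x)^2\le9/5$. ∎

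## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3

Place $n-K+1$ points at the origin and call one of them $o$. Place one point at each of $1,\dots,K-2$, and a point $a$ at $A=2K/\sqrt\epsilon$. In the partition $P$, the points at the origin form one cluster and all other points are singletons. For $y\ne o$ at the origin, obtain $P_y$ by moving $y$ into the cluster of $a$.

Under $P$, all clusters have cost zero, so the only reducing set consists of all $K$ clusters. Under $P_y$, the cluster $\{a,y\}$ has cost $A^2/2=2K^2/\epsilon$. The clusters of $o$ and $a$ then form a reducing set, since each remaining singleton is within distance $K$ of the origin.

In each task, no output is correct for both $P$ and $P_y$.

- (a) Under $P$, the output must contain the center $A$. Under $P_y$, this center has twice the optimal cost for $\{a,y\}$. It also has positive cost for every other cluster, whose optimal cost is zero.
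- (b) The set represented by $o$ and $a$ is reducing under $P_y$ but not under $P$.
- (c) The output must have $K$ points under $P$ and fewer than $K$ under $P_y$.

Choose $y$ uniformly and use the same coins on both partitions. The first $q$ queries receive the same answers unless one of those made under $P$ involves $y$. This has probability at most $2q/(n-K)$. Hence $2/3-2q/(n-K)\le1/3$, that is, $q\ge(n-K)/6$.

The same argument applies if the points at the origin are spread over a sufficiently short interval, so repeated points are not essential. ∎

## C Omitted Proofs in Sections 4 and 5

### C.1 Proof of Lemma 4

Take $c$ as in (3). Put $u=\theta/(F_I(c)+\eta)\le t_r$ and $g=g_{u,\tau}$. We claim that every $x\in Y$ satisfies
$$g(x)^2\ge\tfrac14\max(\pi_r-4\theta,0)\,d(x,c)^2. \tag{4}$$

Let $\rho=d(x,c)$. The claim is immediate if $g(x)\ge\rho/2$, so assume $g(x)<\rho/2$. Let $B$ consist of the points of $X_I$ within distance $\rho/2$ of $x$. For $y\in B\cap X_i$, Lemma 1 and the triangle inequality give
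$$g(y)\le\rho\le2\|y-c_i\|.$$
The probability that the round draws from $B$ by time $u$ is therefore at most
$$\sum_{y\in B}u\,g(y)^2\le4uF_I(c)\le4\theta.$$

So with probability at least $\pi_r-4\theta$, we have $\tau>u$ and no draw from $B$ by time $u$. A draw outside $X_I$ ends the round, so on this event $C(u)\subseteq X_I\setminus B$. Then $d(x,C(s))\ge\rho/2$ for all $s\le u$, and (1) gives (4).

The round draws at most one point of $Y$. It therefore draws one with probability at least
$$\sum_{x\in Y}u\,g(x)^2\ge\gamma_r\,\frac{\Phi(Y,c)}{F_I(c)+\eta}\ge\epsilon\gamma_r.\qquad∎$$

### C.2 Proof of Lemma 5

Write $t=t_r$ and $g=g_t$. The round is an initial part of the unstopped seeding, so it draws $x$ by time $t$ with probability at most $t\,g(x)^2$. The last sample of a wasted round lies in $X_I$. Either it is bad, or both it and the representative it replaces are good.

A bad $x\in X_j$ has $g(x)^2<81\|x-\mu_j\|^2$. The first case thus has probability at most $81t\Delta_I\le81\theta$.

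For the second case, let $G$ be the set of good points of $X_I$ whose representatives are good. If $x\in G\cap X_j$, then
$$\|x-z_j\|\le\frac{g(x)+g(z_j)}9\le\frac{2g(x)+\|x-z_j\|}9,$$
so $\|x-z_j\|\le g(x)/4$. Classify$(x)$ queries only representatives that are at most as far from $x$ as $z_j$. Its number of queries $q(x)$ is therefore at most the number of $i$ with $x\in B_{z_i}$. The representatives stay fixed until the round ends. By Lemma 2, the second case has probability at most
$$\sum_{x\in G}t\,g(x)^2\,\frac{q(x)}{32L}\le\frac1{32L}\sum_{i=1}^L\sum_{x\in B_{z_i}}t\,g(x)^2\le\frac1{16}.\qquad∎$$

### C.3 Proof of Lemma 6

Initially there is at most one bad representative. A repairing round lowers their number by one, and any other round raises it by at most one. Passing from $t_r$ to $t_{r+1}$ cannot raise it. Hence, among the first $r$ rounds, the repairing rounds outnumber the others by at most one.

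At most $L_r-1$ of these rounds are discovering. If $S_r$ counts the long and the wasted ones, it follows that $r\le2S_r+2L_r$.

By Lemmas 5 and 12(a), with probability at least $1-\delta/3$, for all $r$,
$$S_r\le2\sum_{k\le r}\pi_k+2r\left(\tfrac1{16}+81\theta\right)+\lambda.$$
Combining the two inequalities and using $85\theta\le1/16$ gives
$$\sum_{k\le r}(\pi_k-4\theta)\ge\left(\tfrac3{16}-85\theta\right)r-\frac{L_r+\lambda}2\ge\frac r8-\frac{L_r+\lambda}2.$$
When $r\ge8(L_r+\lambda)$, this is at least $r/16$. Multiply by $\theta/4=2^{-13}$. ∎

### C.4 Proof of Lemma 7

Number the samples consecutively across rounds, and let $\xi_k$ indicate that sample $k$ becomes a representative. Condition on everything up to and including its classification. If this took $q_k$ queries, then $\xi_k$ has conditional mean $p_k\ge q_k/(32L)$, where $L$ is the value at that moment.

During the first $r$ rounds, $L\le L_r$ and $\sum\xi_k\le r$. Lemma 12(b) gives $\sum q_k\le32L_r(2r+2\lambda)$. ∎

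### C.5 Proof of Theorem 8

The algorithm terminates, because $L\le K$ and a round has at most $n$ samples. Let $V_r$ count the undiscovered clusters that violate the discovered set after round $r$. By (2), $V_r$ is nonincreasing. Consider
$$f_r=\frac{V_r}{V_r+L_r}.$$

This quantity never increases. If round $r$ discovers a violating cluster, it drops by at least $1/(V_{r-1}+L_{r-1})$. A round discovers at most one cluster, so by Lemma 4 this happens with probability at least $\epsilon\gamma_rV_{r-1}$. Therefore
$$\mathbb E[f_r\mid\text{earlier rounds}]\le(1-\epsilon\gamma_r)f_{r-1}.$$
Since $\gamma_r$ is determined by the earlier rounds, $f_re^{\epsilon\Gamma_r}$ is a nonnegative supermartingale with initial value at most $1$. With probability at least $1-\delta/3$, it always stays below $3/\delta$.

Assume this event and those of Lemmas 6 and 7. Let $r$ be the last round and $L=L_r$. Then $r\ge R(L)\ge8(L+\lambda)$, so $\epsilon\Gamma_r\ge\ln(3(L+1)/\delta)$. Hence $f_r<1/(L+1)$, which forces $V_r=0$. The output is thus robustly $\epsilon$-reducing.

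Finally, $r-1<R(L_{r-1})\le R(L)$, and Lemma 7 gives the query bound. ∎

### C.6 Proof of Theorem 9

Let $p_k$ be the conditional probability that round $k$ finds a new cluster. By Lemma 12(b), with probability at least $1-\delta/3$ we have $\sum_{k\le r}p_k\le2(L_r+\lambda)$ for all $r$. Assume this event and those of Lemmas 6 and 7, and let $r$ be the last round.

Suppose $X\setminus X_I$ violates the final set $I$. By (2), the set of all points in undiscovered clusters was violating at the start of every round. Lemmas 4 and 6 then give
$$\sum_{k\le r}p_k\ge\epsilon\Gamma_r\ge2^{-17}\epsilon R(L_r)=4(L_r+\lambda),$$
a contradiction. The query bound follows from Lemma 7 and $r<R(L_r)+1$. ∎

## D Omitted Proofs in Section 6

### D.1 Proof of Lemma 10

Fix the algorithm's coins. Only queries between distinct points of one site have answers that depend on the labels, so we ignore all others. For the analysis, we *expose* labels as follows.

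- After a positive answer, expose both points.
- When an unexposed point has taken part in $h/2$ queries, expose it.
- At the end, expose the output points one at a time.

Condition on the answers and exposures so far. An unexposed point $x$ has received only negative answers, and at most $h/2$ of them. If we also condition on all other labels, the label of $x$ has its original distribution with at most $h/2$ values excluded. Every label has probability at most $1/h$, so the excluded mass is at most $1/2$. Thus $x$ has any given rare label with conditional probability at most $2p$. Two unexposed points both have it with probability at most $4p^2$.

Let $U_j$ count the rare labels of site $j$ not yet exposed, and put $\Psi=\sum_j(H_h-H_{U_j})$. Initially $\Psi=0$. Exposing a new rare label of site $j$ raises $\Psi$ by $1/U_j$.

The first rule does so only if both points were unexposed and share that label. For a given query this has probability at most $4p^2U_j$, so the expected increase is at most $4p^2$. A single exposure under the other two rules has expected increase at most $2p$. There are at most $4q/h+K$ such exposures. At the end,
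$$\mathbb E\Psi\le4p^2q+2p\left(\frac{4q}h+K\right)\le\frac{9pq}h+2pK.$$
The output has been exposed, so $U_j\le u_j$, and the lemma follows. ∎

### D.2 Proof of Theorem 11

We may assume that the algorithm never makes more than $q$ queries or returns more than $K$ points.

**The quadratic term.** Take $K$ distinct points, each a singleton cluster. The only correct output consists of all of them. This output is incorrect if two of the points are merged into one cluster, and the two executions agree unless that pair is queried. Each pair is therefore queried with probability at least $1/3$, so $q\ge K(K-1)/6$.

This proves both claims when $\epsilon>2^{-10}$. From now on, assume $\epsilon\le2^{-10}$.

**Every site must be searched.** Define *instance $j$* from the base instance by choosing $2hM$ random points at the origin and giving $M$ of them to each label of site $j$. There are still at most $K$ clusters.

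In instance $j$, the clusters of site $j$ have centroids in $[0,2^{j-1}]$. Their total cost is at most $M4^j$, as one sees by using the origin as their center. All other clusters have cost zero. Thus $\Delta_I\le M4^j$ for every $I$, while each point of site $j$ is at squared distance at least $4^{j-1}$ from every centroid. Consequently:

- an $\epsilon$-reducing set omits no cluster with more than $4\epsilon M$ points at site $j$;
- a collectively $\epsilon$-reducing set omits at most $4\epsilon M$ points of site $j$ in total.

Choose $M$ so large that, with probability at least $0.99$, every rare label has more than $pM/2$ points at its site. Run the algorithm on the base instance and on instance $j$ with the same coins and site labels. The outputs agree unless a query of the base run involves a relabelled point. This has probability at most $4qhM/N$, which is below $0.01$ for large $N$.

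So for each $j$, with probability at least $2/3-0.02>1/2$, the rare labels have the stated sizes and the output of the *base* run is correct for instance $j$. Call this event $E_j$.

**Reducing sets.** Take $p=8\epsilon$. Let $h$ be the largest even integer not exceeding $\min\{(K-1)/2,\ 1/(256\epsilon)\}$. Then $h\ge2$ and $p\le1/(32h)$. On $E_j$ we have $u_j=0$. By Lemma 10,
$$\frac{KH_h}{8h}\le\frac{mH_h}2\le\frac{9pq}h+\frac K{16h}.$$
Hence
$$q\ge\frac{KH_h}{144p}=\Omega\!\left(\frac K\epsilon\log\min\{K,1/\epsilon\}\right).$$
If $K>1/\epsilon$, then $\ln K\le\ln(1/\epsilon)+\epsilon K$. Together with the quadratic term, this gives $q=\Omega(K^2+\epsilon^{-1}K\log K)$ in all cases.

**Collectively reducing sets.** Let $h$ be the largest even integer not exceeding $(K-1)/2$. Then $m=1$ and $K\le4h$. Take $p=16\epsilon/h$.

On $E_1$, each rare label has more than $8\epsilon M/h$ points at the site, so $u_1<h/2$. Then $H_h-H_{u_1}\ge1/2$. By Lemma 10,
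$$\frac14\le\frac{9pq}h+128\epsilon\le\frac{9pq}h+\frac18.$$
Hence $q\ge h/(72p)=h^2/(1152\epsilon)=\Omega(K^2/\epsilon)$. ∎
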